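# Partially sharp augmented Lagrangians and the least nonsmoothness needed for quadratic growth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a twice continuously differentiable nonlinear program, the weak second-order sufficient optimality condition is known to give quadratic growth of the sharp augmented Lagrangian, but not of the classical one. We ask in how many directions of the constraint space the penalization has to be nonsmooth. Under that condition, we show that the answer is the least dimension of an affine set of multipliers that verifies it. This holds both for Lagrangians that are sharp only on a subspace and for general Lipschitz penalty terms. We then find the exact worst case. If the critical cone has dimension $d\ge2$ and $q$ inequalities are active, it equals $d$ for $q=0$, $d+q-1$ for $1\le q<2^{d-1}$, and $d+q-2$ for $q\ge 2^{d-1}$. No constraint qualification is assumed, and the bound does not depend on the number of equality constraints.

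**KEYWORDS**

Sharp augmented Lagrangian; quadratic growth; weak second-order sufficient optimality condition; nonunique multipliers; exact penalty

**AMS CLASSIFICATION**

90C46; 90C30; 65K05

## 1. Introduction

The local analysis of multiplier methods without constraint qualifications rests on quadratic growth of the augmented Lagrangian in the primal variable [1]. Fernández [2] identified when this growth is available. For the classical augmented Lagrangian it is equivalent to the second-order sufficient optimality condition (SOSC), in which one multiplier serves all critical directions. For the sharp augmented Lagrangian [3, Example 11.58] it is equivalent to the weak condition (WSOSC), in which the multiplier may depend on the direction. A single multiplier may fail to suffice even under the Mangasarian–Fromovitz constraint qualification [4,5]. Some problems therefore require a nonsmooth penalization, which makes the subproblems harder to solve [6].

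The classical penalization is smooth in every direction of the constraint space, and the sharp one in none. How many nonsmooth directions are actually needed? We consider Lagrangians that are sharp on a subspace $W$ and quadratic on its orthogonal complement. Under WSOSC, the least dimension of $W$ that gives quadratic growth is the least dimension $\kappa$ of an affine set of multipliers that verifies WSOSC. No Lipschitz penalty term does better, even if it is nonconvex or depends on the primal point.

Our main result is the exact worst case of $\kappa$. Among problems satisfying WSOSC with a critical cone of dimension $d\geq 2$ and $q$ active inequalities, the largest value of $\kappa$ is

$$
K(d,q)=\begin{cases} d, & q=0,\\ d+q-1, & 1\le q<2^{d-1},\\ d+q-2, & q\ge 2^{d-1}.\end{cases}\tag{1}
$$

Thus, under WSOSC, the sharp Lagrangian can be partly smoothed whenever there are more than $K(d,q)$ constraints. With exactly $K(d,q)$ constraints there are quadratic problems for which no direction can be smoothed. The threshold $2^{d-1}$ is the Bézout number of $d-1$ quadrics.

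The closest earlier work asks whether one multiplier suffices, which is the case $\kappa=0$. It includes the lemmas of Finsler and Yuan [7,8] and their applications to necessary conditions [9–11]. We know of no earlier determination of the worst case of $\kappa$.

Our growth criteria contain the two equivalences of [2], and their proofs use standard arguments from convex composite optimization [12,13]. For $q=0$, the upper bound is a variant of the classical replacement of an overdetermined polynomial system by generic combinations of its equations [14]. The main new steps are the treatment of inequalities and the matching examples.

Section 2 fixes the notation. Section 3 constructs the extremal problems, and Section 4 proves the upper bound. The main theorems are in Section 5. Section 6 treats equality constraints, constraint qualifications and a multiplier method. Section 7 contains final comments.

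## 2. Framework and notations

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable. We study the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in Q^\circ,\quad x\in\Omega, \tag{2}
$$

where $Q=\mathbb R^l\times\mathbb R^{m-l}_+$, $Q^\circ$ is its polar cone, and $\Omega$ is given by finitely many linear equations and inequalities. Fix a feasible point $\bar x$ and put $L(x,\nu)=f(x)+\langle\nu,g(x)\rangle$. With $\mathcal N$ and $\mathcal T$ denoting normal and tangent cones, the multiplier set and the critical cone are

$$
\mathcal M=\Big\{\nu\in\mathcal N_{Q^\circ}(g(\bar x)) \;\Big|\; -\tfrac{\partial L}{\partial x}(\bar x,\nu)\in\mathcal N_\Omega(\bar x)\Big\},
$$

$$
\mathcal C=\{u\in\mathcal T_\Omega(\bar x)\mid \langle f'(\bar x),u\rangle\le0,\ g'(\bar x)u\in\mathcal T_{Q^\circ}(g(\bar x))\}.
$$

Throughout, $d$ is the dimension of the linear span of $\mathcal C$, and $q$ is the number of inequalities active at $\bar x$, including those that describe $\Omega$. We write

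$$
H(\nu,u)=\Big\langle \tfrac{\partial^2L}{\partial x^2}(\bar x,\nu)u,u\Big\rangle ,
$$

which is affine in $\nu$ and quadratic in $u$.

We call $S\subset\mathbb R^m$ a *certificate* if $S\cap\mathcal M\neq\emptyset$ and

$$
\forall u\in\mathcal C\setminus\{0\}\quad\exists\,\nu\in S\cap\mathcal M\quad\text{such that}\quad H(\nu,u)>0 .
$$

SOSC means that some singleton is a certificate, and WSOSC means that $\mathbb R^m$ is one. Under WSOSC we define

$$
\kappa=\min\{\dim S\mid S \text{ is an affine subspace and a certificate}\}.
$$

So $\kappa=0$ exactly when SOSC holds. This is always the case if $d\le1$.

Given a subspace $W\subset\mathbb R^m$, let $p_W$ and $p_\perp$ be the orthogonal projections of $p$ onto $W$ and $W^\perp$. The *partially sharp augmented Lagrangian* is

$$
\bar L_W(x;\mu,r)=\inf\Big\{f(x)+\langle\mu,p\rangle+r\|p_W\|+\tfrac r2\|p_\perp\|^2 \;\Big|\; g(x)-p\in Q^\circ\Big\}. \tag{3}
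$$

It is the classical augmented Lagrangian for $W=\{0\}$ and the sharp one for $W=\mathbb R^m$. For equality constraints it equals $L(x,\mu)+r\|g(x)_W\|+\frac r2\|g(x)_\perp\|^2$.

More generally, a *penalty term* is a function $P(x,y)$ that is Lipschitz near $(\bar x,g(\bar x))$ and satisfies $P(x,y)\le0$ at nearby points of $\Omega\times Q^\circ$. With $\partial$ denoting Clarke's generalized gradient [15], set

$$
\Theta_P(x)=f(x)+P(x,g(x)),\qquad G_P=\{\nu\mid(\xi,\nu)\in\partial P(\bar x,g(\bar x))\text{ for some }\xi\}.
$$

The set $G_P$ is nonempty, compact and convex, and it is a singleton if $P$ is continuously differentiable. Its dimension counts the directions of the constraint space in which $P$ is nonsmooth.

We say that a function $\Theta$ *grows quadratically* if there is $\gamma>0$ such that $\Theta(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2$ for all $x\in\Omega$ near $\bar x$. Closed balls are denoted by $B(\cdot,\cdot)$.

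We shall use Hoffman's bound [16]: the distance to the solution set of a consistent linear system of equations and inequalities is at most a constant times the residual, and the constant does not depend on the right-hand side.

## 3. Auxiliary problems

Let $h:\mathbb R^d\to\mathbb R^l$ be a map whose components are quadratic forms, and let $\varphi_0,\dots,\varphi_q$ be quadratic forms on $\mathbb R^d$. Consider

$$
\text{minimize } \varphi_0(x)\quad\text{subject to}\quad h(x)=0,\quad \varphi_i(x)\le0,\ \ i=1,\dots,q, \tag{4}
$$

at $\bar x=0$. Here $m=l+q$, $\mathcal M=Q$, $\mathcal C=\mathbb R^d$ and $H(\nu,u)=2L(u,\nu)$. For $b\in\mathbb R^l$ and $a=(a_0,\dots,a_q)$, we introduce the following system in $(u,t)\in\mathbb R^d\times\mathbb R$:

$$
u\ne0,\qquad h(u)=tb,\qquad \varphi_i(u)\le ta_i,\quad i=0,\dots,q. \tag{5}
$$

**Lemma 3.1.** *Suppose that*

*(i) no $u\neq0$ satisfies $h(u)=0$ and $\varphi_i(u)\le0$ for all $i=0,\dots,q$.*

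*Then WSOSC holds for problem (4). If in addition*

*(ii) system (5) is solvable whenever $(b,a_1,\dots,a_q)\ne0$,*

*then $\kappa=m$.*

**Proof.** Let $u\ne0$. If $u$ is infeasible, then $L(u,\cdot)$ is unbounded above on $Q$. If it is feasible, then $L(u,0)=\varphi_0(u)>0$ by (i). Hence WSOSC holds.

Every proper affine subspace of $\mathbb R^m$ lies in a hyperplane

$$
\Big\{(y,z)\in\mathbb R^l\times\mathbb R^q\;\Big|\;a_0+\langle y,b\rangle+\sum_{i=1}^q z_ia_i=0\Big\},\qquad (b,a_1,\dots,a_q)\neq0 .
$$

Let $(u,t)$ solve (5). Since $z\ge0$ on $Q$, every $\nu=(y,z)\in Q$ in this hyperplane satisfies $L(u,\nu)\le t\,(a_0+\langle y,b\rangle+\sum_i z_ia_i)=0$. So the hyperplane is not a certificate. $\square$

It is easier to construct forms that just fail (i), and to perturb them afterwards.

**Lemma 3.2.** *Let $\psi_0,\dots,\psi_q$ be quadratic forms such that $\max_i\psi_i(u)\ge0$ whenever $h(u)=0$. Suppose that for every $(b,a)\ne0$ there are $u\neq0$ and $t\in\mathbb R$ with*

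$$
h(u)=tb,\qquad h'(u)\text{ surjective},\qquad \psi_i(u)<ta_i,\quad i=0,\dots,q. \tag{6}
$$

*Then, for all small $\epsilon>0$, the forms $\varphi_i=\psi_i+\epsilon\|\cdot\|^2$ satisfy (i), and (5) is solvable for every $(b,a)\ne0$.*

**Proof.** Condition (i) holds for every $\epsilon>0$. Let $(b,a)$ be a unit vector and take $(u,t)$ as in (6). The map $h$ sends neighborhoods of $u$ onto neighborhoods of $tb$, and the inequalities in (6) are strict. Hence (5) is solvable, with the same $t$, for all data near $(b,a)$ and all $\epsilon$ below a positive number depending only on $(b,a)$.

Finitely many such neighborhoods cover the unit sphere. Rescaling $(b,a)$ does not affect solvability. $\square$

**Proposition 3.3.** *For all $d\ge2$ and $q\ge0$ there is a problem (4) with $l+q=K(d,q)$ that satisfies (i) and (ii).*

**Proof.** *Case 1: $q=0$ and $l=d$.* Write $x=(\xi,v)\in\mathbb R\times\mathbb R^{d-1}$, and take

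$$
\varphi_0(x)=-\|x\|^2,\qquad h(x)=(\xi^2-\|v\|^2,\ 2\xi v).
$$

On each plane containing the first axis, $h$ is complex squaring. Thus $h$ is onto and vanishes only at the origin, which gives (i). Given $b\neq0$ and $a_0$, choose $t=\pm1$ with $ta_0\ge0$, and then $u$ with $h(u)=tb$. This gives (ii).

*Case 2: $1\le q<2^{d-1}$ and $l=d-1$.* Choose $k$ with $2^{k-1}\le q<2^k$, so that $1\le k\le d-1$. Partition $\{-1,1\}^k$ into the $2^{k-1}$ edges parallel to the last axis, and split $q+1-2^{k-1}\ge1$ of these edges into their vertices. We obtain $q+1$ classes, at least one of which is a vertex. Class $i$ has the form

$$
\{\sigma\mid\sigma_j=\sigma^i_j\text{ for all }j\in J_i\},
$$

where $\sigma^i$ is a fixed member of the class and $J_i\subset\{1,\dots,k\}$.

Write $x=(\xi,v,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-1-k}$, and define

$$
h(x)=\big((v_j^2+\|w\|^2-\xi^2)_{j=1}^k,\ \xi w\big),\qquad \psi_i(x)=\xi\sum_{j\in J_i}(\sigma^i_jv_j-\xi).
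$$

The zeros of $h$ are the multiples of the points $(1,\sigma,0)$ with $\sigma\in\{-1,1\}^k$, and $h'$ is surjective at these points. Moreover, $\psi_i(1,\sigma,0)$ is zero if $\sigma$ belongs to class $i$, and is at most $-2$ otherwise. This verifies the first hypothesis of Lemma 3.2.

Now let $(b,a)\ne0$, with $b=(b',b'')\in\mathbb R^k\times\mathbb R^{d-1-k}$. For small $|t|$, the point

$$
u^i(t)=\Big(1,\ \big(\sigma^i_j\sqrt{1+tb'_j-t^2\|b''\|^2}\,\big)_{j=1}^k,\ tb''\Big)
$$

satisfies $h(u^i(t))=tb$. It also satisfies all the other conditions in (6), except possibly the inequality of index $i$. For that inequality we compute

$$
\psi_i(u^i(t))-ta_i=t\Big(\tfrac12\sum_{j\in J_i}b'_j-a_i\Big)-t^2\sum_{j\in J_i}\Big(\tfrac18(b'_j)^2+\tfrac12\|b''\|^2\Big)+O(|t|^3).
$$

If $b\ne0$, choose a class $i$ that is a vertex. Then $J_i=\{1,\dots,k\}$, and the coefficient of $t^2$ is negative. If $b=0$, choose $i$ with $a_i\neq0$. In both cases the expression is negative for small $t$ of a suitable sign, so Lemma 3.2 applies.

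*Case 3: $q\ge2$ and $l=d-2$.* This case covers $q\ge 2^{d-1}$. Let

$$
\{v\in\mathbb R^2\mid\langle c^i,v\rangle\le1,\ i=0,\dots,q\}
$$

be a regular polygon with $q+1$ vertices $z^j$ on the unit circle.

Suppose first that $d\ge3$. Write $x=(\xi,v,w)\in\mathbb R\times\mathbb R^2\times\mathbb R^{d-3}$, and define

$$
h(x)=(\|v\|^2+\|w\|^2-\xi^2,\ \xi w),\qquad \psi_i(x)=\xi(\langle c^i,v\rangle-\xi).
$$

The zeros of $h$ are the multiples of the points $(1,v,0)$ with $\|v\|=1$. Such a $v$ is not interior to the polygon, so $\max_i\psi_i\ge0$ at these zeros.

Let $(b,a)\ne0$, with $b=(b',b'')\in\mathbb R\times\mathbb R^{d-3}$. For small $|t|$, the polygon

$$
\Delta_t=\{v\mid\langle c^i,v\rangle\le1+ta_i,\ i=0,\dots,q\}
$$

contains the origin in its interior and has vertices $z^j+t\zeta^j$. Here $\zeta^j$ solves $\langle c^i,\zeta^j\rangle=a_i$ for the two sides $i$ meeting at $z^j$. In particular, all the $\zeta^j$ vanish only if $a=0$.

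Put $R_t=(1+tb'-t^2\|b''\|^2)^{1/2}$. Then

$$
\|z^j+t\zeta^j\|^2-R_t^2=t\big(2\langle z^j,\zeta^j\rangle-b'\big)+t^2\big(\|\zeta^j\|^2+\|b''\|^2\big).
$$

If $a\neq0$ or $b''\ne0$, the coefficient of $t^2$ is positive for some $j$. Otherwise the coefficient of $t$ is $-b'\ne0$. Hence, for some small $t$, a vertex of $\Delta_t$ has norm larger than $R_t>0$.

The segment from the origin to that vertex contains an interior point $v$ of $\Delta_t$ with $\|v\|=R_t$. The point $u=(1,v,tb'')$ satisfies (6), with $h'(u)$ surjective because $v\ne0$. So Lemma 3.2 applies.

If $d=2$, there are no equations. Identify $\mathbb R^2$ with $\mathbb C$ and take

$$
\psi_i(x)=\langle c^i,x^2\rangle-|x|^2 .
$$

Again $\max_i\psi_i\ge0$. The preceding argument with $R_t=1$ gives a unit vector $v$ interior to $\Delta_t$, and a square root $u$ of $v$ satisfies (6). $\square$

In Case 1 the origin is the only feasible point. In Cases 2 and 3 the feasible set contains a line, as one sees from (5) with $b=0$ and $a=(1,0,\dots,0)$.

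## 4. A reduction of the multiplier set

In this section WSOSC is assumed for problem (2).

Attach multipliers $\eta$ to the linear constraints defining $\Omega$, and let $\widetilde{\mathcal M}$ be the set of all Karush–Kuhn–Tucker multipliers $(\nu,\eta)$ at $\bar x$. This set is the intersection of an affine subspace with $q$ half-spaces, and its projection onto the variable $\nu$ is $\mathcal M$.

Among the affine subspaces $A$ for which the projection of $A\cap\widetilde{\mathcal M}$ is a certificate, fix one of least dimension. Then $\kappa\le\dim A$. By minimality, $A$ is the affine hull of $A\cap\widetilde{\mathcal M}$, so this intersection is described within $A$ by $q$ affine inequalities. Let $s$ be the rank of their linear parts. There are affine coordinates $(y,z)\in\mathbb R^k\times\mathbb R^s$ on $A$ such that

$$
A\cap\widetilde{\mathcal M}=\mathbb R^k\times Z,\qquad s\le q,\qquad \kappa\le k+s, \tag{7}
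$$

where $Z\subset\mathbb R^s$ is a polyhedron with nonempty interior.

Identify the span of $\mathcal C$ with $\mathbb R^d$. In these coordinates,

$$
H(\nu,u)=\langle y,h(u)\rangle+F(z,u),
$$

where the components of $h:\mathbb R^d\to\mathbb R^k$ are quadratic forms, and $F$ is affine in $z$ and quadratic in $u$. The certificate property says that

$$
u\in\mathcal C\setminus\{0\},\ \ h(u)=0\quad\Longrightarrow\quad F(z,u)>0\ \text{ for some }z\in Z. \tag{8}
$$

For $b\in\mathbb R^k\setminus\{0\}$, let $\Gamma_b=\{u\in\mathcal C\mid h(u)=\pm b\}$. An *asymptotic line* of $\Gamma_b$ is a line spanned by a limit of vectors $u^i/\|u^i\|$, where $u^i\in\Gamma_b$ and $\|u^i\|\to\infty$. Let $N_b$ be the number of these lines, possibly infinite.

**Lemma 4.1.** *For every $b\in\mathbb R^k\setminus\{0\}$, we have $\Gamma_b\ne\emptyset$ and $s<\max\{1,N_b\}$.*

**Proof.** Given an affine function $\phi$ on $\mathbb R^s$, consider the nonempty set

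$$
S_\phi=\{(y,z)\in\mathbb R^k\times Z\mid\langle y,b\rangle=\phi(z)\}.
$$

It lies in a hyperplane of $A$, so by minimality its projection is not a certificate.

Let $u\in\mathcal C\setminus\{0\}$. If $h(u)\notin\mathbb Rb$, then $H(\cdot,u)$ is unbounded above on $S_\phi$. If $h(u)=0$, it takes a positive value on $S_\phi$ by (8). Every remaining $u$ is a positive multiple of a point of $\Gamma_b$. Therefore $\Gamma_b\neq\emptyset$. For $u\in\Gamma_b$, on $S_\phi$ we have

$$
H(\nu,u)=F(z,u)\pm\phi(z)\qquad\text{according as }h(u)=\pm b. \tag{9}
$$

Suppose that $s\ge\max\{1,N_b\}$. We shall reach a contradiction by finding $\phi$ such that, for each $u\in\Gamma_b$, the expression in (9) is positive at some $z\in Z$.

Each asymptotic line is spanned by a unit vector $v^j\in\mathcal C$ with $h(v^j)=0$. By (8) and continuity, there is $z^j\in\operatorname{int}Z$ with $F(z^j,v^j)=F(z^j,-v^j)>0$. If $N_b=0$, choose any one point $z^1\in\operatorname{int}Z$.

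We have chosen at most $s$ points of $\mathbb R^s$, so a nonconstant affine function $\phi_0$ vanishes at all of them. Since $z^1$ is an interior point, there are $z^+,z^-\in Z$ with $\phi_0(z^+)>0>\phi_0(z^-)$. Take $\phi=\tau\phi_0$ with $\tau>0$.

There is $R$ such that each $u\in\Gamma_b$ with $\|u\|>R$ satisfies $F(z^j,u)>0$ for some $j$. Otherwise a sequence of exceptions would have a limiting direction different from all the $\pm v^j$. For these $u$, (9) is positive at $z^j$ for every $\tau$, because $\phi(z^j)=0$.

For $u\in\Gamma_b$ with $\|u\|\le R$, the values $F(z^\pm,u)$ are bounded. Thus, for one sufficiently large $\tau$, (9) is positive at $z^+$ whenever $h(u)=b$, and at $z^-$ whenever $h(u)=-b$. This is the contradiction. $\square$

**Proposition 4.2.** *If WSOSC holds and $d\ge2$, then $\kappa\le K(d,q)$.*

**Proof.** Suppose that $k\ge d-1$, and extend $h$ to a polynomial map $\mathbb C^d\to\mathbb C^k$. Its critical values lie in a proper algebraic subset of $\mathbb C^k$ [17, Section 3A]. Such a subset cannot contain $\mathbb R^k\setminus\{0\}$, so there is a real regular value $b\ne0$. The set

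$$
X=\{u\in\mathbb C^d\mid h(u)=b\}
$$

is empty or has pure dimension $d-k$. Moreover, $\Gamma_b\subset X\cup\sqrt{-1}\,X$. We distinguish three cases.

If $k>d$, then $X$ is empty, which contradicts Lemma 4.1.

If $k=d$, then $X$ is finite. Hence $N_b=0$, and Lemma 4.1 gives $s=0$.

If $k=d-1$, then $X$ is a curve defined by $d-1$ equations of degree at most two. By the Bézout inequality [18, Theorem 1], the sum of the degrees of its irreducible components is at most $2^{d-1}$. Its projective closure has no component at infinity, so it meets the hyperplane at infinity in at most $2^{d-1}$ points. The curves $X$ and $\sqrt{-1}\,X$ have the same points at infinity, and distinct asymptotic lines of $\Gamma_b$ give distinct such points. Hence $N_b\le2^{d-1}$, and Lemma 4.1 gives $s\le2^{d-1}-1$.

In the remaining situation $k\le d-2$, we only use $s\le q$. From (7) we conclude that

$$
\kappa\le\max\big\{d,\ \ d-1+\min\{q,2^{d-1}-1\},\ \ d-2+q\big\}=K(d,q).\qquad\square
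$$

## 5. Necessary and sufficient conditions

We now connect certificates with quadratic growth. The first result is uniform in the multiplier estimate, which will be needed in Section 6.3.

**Theorem 5.1.** *Let $\bar\mu+W$ be a certificate. Then there are $r_0,\gamma,\varepsilon>0$ such that*

$$
\bar L_W(x;\mu,r)\ge f(\bar x)+\gamma\|x-\bar x\|^2
$$

*for all $r\ge r_0$, $x\in\Omega\cap B(\bar x,\varepsilon)$ and $\mu\in(\mathcal M+W)\cap B(\bar\mu,\varepsilon)$. In particular, this holds for $\mu=\bar\mu$.*

**Proof.** Suppose not. Since $\bar L_W$ is nondecreasing in $r$, there are $x^i\to\bar x$ in $\Omega$, $\mu^i\to\bar\mu$ in $\mathcal M+W$, and $p^i$ with $y^i=g(x^i)-p^i\in Q^\circ$, such that

$$
f(x^i)+\langle\mu^i,p^i\rangle+i\|p^i_W\|+\tfrac i2\|p^i_\perp\|^2<f(\bar x)+t_i^2/i, \tag{10}
$$

where $t_i=\|x^i-\bar x\|$.

Fix $\nu\in\mathcal M\cap(\bar\mu+W)$. By Hoffman's bound, there are $\nu^i\in\mathcal M\cap(\mu^i+W)$ with $\nu^i\to\nu$. We have $\langle\nu^i,y^i\rangle\le0$ and $\langle\mu^i-\nu^i,p^i\rangle=\langle\mu^i-\nu^i,p^i_W\rangle$. Hence, for large $i$, (10) gives

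$$
L(x^i,\nu^i)-f(\bar x)+\tfrac i2\big(\|p^i_W\|+\|p^i_\perp\|^2\big)<t_i^2/i .
$$

Since $L(\bar x,\nu^i)=f(\bar x)$, this forces $t_i>0$. Passing to a subsequence that does not depend on $\nu$, assume that $u^i=(x^i-\bar x)/t_i\to u$.

Since $\langle\frac{\partial L}{\partial x}(\bar x,\nu^i),u^i\rangle\ge0$, Taylor's formula yields

$$
H(\nu^i,u^i)+\frac{i}{t_i^2}\big(\|p^i_W\|+\|p^i_\perp\|^2\big)\le o(1).
$$

It follows that $H(\nu,u)\le0$ and $\|p^i\|=o(t_i)$. Therefore

$$
u\in\mathcal T_\Omega(\bar x),\qquad g'(\bar x)u=\lim_{i\to\infty}\frac{y^i-g(\bar x)}{t_i}\in\mathcal T_{Q^\circ}(g(\bar x)),
$$

and (10) gives $\langle f'(\bar x),u\rangle\le0$. Thus $u$ is a unit vector of $\mathcal C$ with $H(\nu,u)\le0$ for every $\nu\in\mathcal M\cap(\bar\mu+W)$. This contradicts the hypothesis. $\square$

The converse holds for every penalty term.

**Theorem 5.2.** *If $P$ is a penalty term and $\Theta_P$ grows quadratically, then $G_P$ is a certificate.*

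**Proof.** Let $\gamma>0$ be a growth constant, and fix $u\in\mathcal C$, possibly zero. Take $w\in\mathcal T_\Omega(\bar x)$ and $\zeta\in\mathcal T_{Q^\circ}(g(\bar x))$. By polyhedrality, for small $t>0$,

$$
x(t)=\bar x+tu+t^2w\in\Omega,\qquad y(t)=g(\bar x)+tg'(\bar x)u+t^2\zeta\in Q^\circ .
$$

Moreover, $g(x(t))=y(t)+t^2v+o(t^2)$, where $v=g'(\bar x)w+\frac12g''(\bar x)[u,u]-\zeta$.

Clarke's directional derivative of $P$ at $(\bar x,g(\bar x))$ in the direction $(0,v)$ equals $\max_{\nu\in G_P}\langle\nu,v\rangle$ [15, Proposition 2.1.2]. Since $P$ is Lipschitz and $P(x(t),y(t))\le0$, we obtain

$$
P\big(x(t),g(x(t))\big)\le t^2\max_{\nu\in G_P}\langle\nu,v\rangle+o(t^2).
$$

Insert this in the growth inequality, expand $f$, and use $\langle f'(\bar x),u\rangle\le0$. Dividing by $t^2$ and letting $t\downarrow0$ gives

$$
\gamma\|u\|^2\le\max_{\nu\in G_P}\Big\{\big\langle\tfrac{\partial L}{\partial x}(\bar x,\nu),w\big\rangle-\langle\nu,\zeta\rangle+\tfrac12H(\nu,u)\Big\}.
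$$

The expression in braces is affine in $\nu$ and affine in $(w,\zeta)$, and $G_P$ is compact and convex. By the minimax theorem [19, Corollary 37.3.2], there is one $\nu\in G_P$ for which it is at least $\gamma\|u\|^2$ for all $(w,\zeta)$.

Since $w$ and $\zeta$ range over the two tangent cones, this forces $\nu\in\mathcal M$. Taking $(w,\zeta)=0$ gives $H(\nu,u)\ge2\gamma\|u\|^2$. $\square$

**Corollary 5.3.** *Consider problem (2).*

1. *The function $\bar L_W(\cdot\,;\mu,r)$ grows quadratically for some $r>0$ if and only if $\mu+W$ is a certificate.*
2. *Under WSOSC, $\kappa$ is the least dimension of a subspace $W$ for which $\bar L_W(\cdot\,;\mu,r)$ grows quadratically for some $\mu$ and $r$. It is also the least dimension of $G_P$ over all penalty terms $P$ for which $\Theta_P$ grows quadratically.*

**Proof.** Suppose that $\bar L_W(\cdot\,;\mu,r)$ grows quadratically. By (3), it has the form $f(x)+P(g(x))$, where $P$ is convex, $P\le0$ on $Q^\circ$, and

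$$
P(g(\bar x)+p)\le\langle\mu,p\rangle+r\|p_W\|+\tfrac r2\|p_\perp\|^2\qquad\text{for all }p.
$$

The growth inequality at $x=\bar x$ gives $P(g(\bar x))=0$. Hence $P$ is finite everywhere and is a penalty term.

Applying the last display to $p\in W^\perp$ shows that every subgradient of $P$ at $g(\bar x)$ lies in $\mu+W$. Thus $G_P\subset\mu+W$. Both items now follow from Theorems 5.1 and 5.2. $\square$

For $W=\{0\}$ and $W=\mathbb R^m$, item 1 gives the two equivalences of [2]. We can now state the main result, with $K(d,q)$ as in (1).

**Theorem 5.4.** *Let $d\ge2$ and $q\ge0$.*

1. *Suppose that WSOSC holds at $\bar x$, the critical cone has dimension $d$, and $q$ inequalities are active. Then $\bar L_W(\cdot\,;\mu,r)$ grows quadratically for some $\mu$, some $r>0$, and some subspace $W$ with $\dim W\le K(d,q)$.*
2. *There is a problem of the form (4), with these values of $d$ and $q$ and with $m=K(d,q)$, that satisfies WSOSC at $\bar x=0$ and has the following properties. Every penalty term with $\Theta_P\ge f(\bar x)$ near $\bar x$ has $\dim G_P=m$. If $W\ne\mathbb R^m$, then for all $\mu$ and $r$ the function $\bar L_W(\cdot\,;\mu,r)$ takes values below $f(\bar x)$ arbitrarily near $\bar x$.*

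**Proof.** Item 1 follows from Proposition 4.2 and Corollary 5.3.

For item 2, take the problem of Proposition 3.3, which has $\kappa=m$ by Lemma 3.1. Replace its objective $\varphi_0$ by $\varphi_0-\delta\|\cdot\|^2$. By compactness of the unit sphere, condition (i) persists for small $\delta>0$. So the modified problem satisfies WSOSC.

If $\Theta_P$ or $\bar L_W$ is nonnegative near the origin for the modified problem, then the corresponding function for the unmodified problem grows quadratically. Corollary 5.3 gives $\dim G_P=m$ or $W=\mathbb R^m$, respectively. $\square$

## 6. Other consequences

### 6.1. The number of multipliers for equality constraints

Without active inequalities, the bound on the dimension also bounds the number of multipliers that WSOSC has to use.

**Proposition 6.1.** *If $q=0$ and WSOSC holds, the least cardinality of a certificate is $\kappa+1$. It is at most $d+1$, and this bound is attained for every $d\ge2$.*

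**Proof.** The affine hull of a certificate is a certificate, so at least $\kappa+1$ points are needed.

Since $q=0$, the set $\mathcal M$ is affine. Hence there is an affine certificate $S\subset\mathcal M$ of dimension $\kappa$. By compactness of the set of unit vectors of $\mathcal C$, a finite subset of $S$ is a certificate. Enclose this subset in a $\kappa$-dimensional simplex in $S$. Since $H$ is affine in $\nu$, the vertices of the simplex form a certificate.

The last assertions follow from Propositions 4.2 and 3.3, together with $\kappa=0$ for $d\le1$. $\square$

### 6.2. The effect of a constraint qualification

Let $D$ be the feasible set of (2). The inclusion $\mathcal C\subset\mathcal T_D(\bar x)$ holds under Abadie's constraint qualification, and in particular under the error bound used in [2, Section 6.3]. It removes $d$ from the upper bound, but not $q$.

**Proposition 6.2.** *If WSOSC holds and $\mathcal C\subset\mathcal T_D(\bar x)$, then $\kappa\le\max\{q-1,0\}$. For every $q\ge3$, equality is attained by a problem in three variables that satisfies the Mangasarian–Fromovitz constraint qualification.*

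**Proof.** A recession direction $\zeta$ of $\mathcal M$ satisfies $\zeta\in\mathcal N_{Q^\circ}(g(\bar x))$ and $-g'(\bar x)^\top\zeta\in\mathcal N_\Omega(\bar x)$. Hence, for $x\in D$,

$$
0\ge\langle\zeta,g(x)\rangle\ge\tfrac12\big\langle\zeta,g''(\bar x)[x-\bar x,x-\bar x]\big\rangle+o(\|x-\bar x\|^2).
$$

Thus, for $u\in\mathcal C\subset\mathcal T_D(\bar x)$, the function $H(\cdot,u)$ does not increase along $\zeta$.

In the notation of Section 4, this implies that $h=0$ on $\mathcal C$. So $\{0\}\times Z$ already gives a certificate, and $k=0$ by minimality. If $s=q\ge1$, then $Z$ is a translated cone and its apex alone gives a certificate, contrary to minimality. The bound follows from (7).

For attainment, take the forms $\varphi_0,\dots,\varphi_{q-1}$ on $\mathbb R^2$ given by Case 3 of Proposition 3.3, with $q-1$ in place of $q$. Consider

$$
\text{minimize } x_3\quad\text{subject to}\quad\varphi_i(x_1,x_2)\le x_3,\quad i=0,\dots,q-1 .
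$$

At the origin the constraint qualification holds, $\mathcal M$ is the unit simplex, and $\mathcal C=\mathbb R^2\times\{0\}$. On $\mathcal C$ we have $H(\nu,u)=2\sum_i\nu_i\varphi_i(u)$, so (i) gives WSOSC.

An affine subspace of dimension less than $q-1$ lies in $\{\nu\mid\langle a,\nu\rangle=0\}$ for some $a\ne0$. By Lemma 3.2, system (5) has a solution $(u,t)$ for this $a$. Then $H(\nu,u)\le2t\langle a,\nu\rangle=0$ for every $\nu\in\mathcal M$ in that subspace. Hence $\kappa=q-1$. $\square$

These problems extend the type of example in [4,5] to any number of constraints. They show that $\kappa$ is unbounded even in three variables.

### 6.3. A multiplier method with fixed penalty parameters

Suppose that $\bar\mu+W$ is a certificate. Take $r_0,\gamma,\varepsilon$ from Theorem 5.1, and fix $r>r_0$. Given $\mu^i$, let $(x^{i+1},p^{i+1})$ be a global solution of the localized subproblem

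$$
\begin{aligned}
&\text{minimize} && f(x)+\langle\mu^i,p\rangle+r\|p_W\|+\tfrac\rho2\|p_\perp\|^2\\
&\text{subject to} && g(x)-p\in Q^\circ,\quad x\in\Omega\cap B(\bar x,\varepsilon),
\end{aligned}\tag{11}
$$

and set $\mu^{i+1}=\mu^i+\rho\,p^{i+1}_\perp$. For $W=\{0\}$ this is the classical method, for which stronger results under SOSC are proved in [1]. The next statement applies under WSOSC alone, with $\dim W=\kappa$.

**Proposition 6.3.** *There are $c,\bar\rho>0$ with the following property. If $\rho\ge\bar\rho$ and $\|\mu^0-\bar\mu\|\le\varepsilon/9$, the iteration is well defined and $e_i=\operatorname{dist}(\mu^i,\mathcal M+W)$ satisfies*

$$
\|x^{i+1}-\bar x\|+e_{i+1}\le \frac{c}{\sqrt\rho}\,e_i\le\frac12e_i .
$$

*Moreover, $\mu^i$ converges to a point of $\mathcal M+W$.*

**Proof.** Assume that $\|\mu^i-\bar\mu\|\le\varepsilon$ and $\rho\ge2r_0$. The projection $\hat\mu$ of $\mu^i$ onto the polyhedron $\mathcal M+W$ lies in $B(\bar\mu,\varepsilon)$, and $\mu^i-\hat\mu\in W^\perp$. By Theorem 5.1 applied at $\hat\mu$, the objective of (11) is bounded below on its feasible set by

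$$
f(\bar x)+\gamma\|x-\bar x\|^2+(r-r_0)\|p_W\|+\tfrac\rho4\|p_\perp\|^2-e_i\|p_\perp\| .
$$

The objective equals $f(\bar x)$ at $(\bar x,0)$. Hence solutions exist, and each satisfies

$$
\rho\|p^{i+1}_\perp\|\le4e_i,\qquad \gamma\|x^{i+1}-\bar x\|^2+(r-r_0)\|p^{i+1}_W\|\le e_i^2/\rho. \tag{12}
$$

Put $y^{i+1}=g(x^{i+1})-p^{i+1}$. Since $e_i\le\varepsilon$, for large $\rho$ the ball constraint is inactive and, by polyhedrality,

$$
\mathcal N_\Omega(x^{i+1})\subset\mathcal N_\Omega(\bar x),\qquad \mathcal N_{Q^\circ}(y^{i+1})\subset\mathcal N_{Q^\circ}(g(\bar x)).
$$

In the variables $(x,y)$ with $y=g(x)-p$, problem (11) is locally a finite convex composite problem over $\Omega\times Q^\circ$. Its optimality conditions give $\lambda\in\mu^{i+1}+(W\cap B(0,r))$ with

$$
\lambda\in\mathcal N_{Q^\circ}(g(\bar x)),\qquad-\tfrac{\partial L}{\partial x}(x^{i+1},\lambda)\in\mathcal N_\Omega(\bar x).
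$$

We have $\|\lambda\|\le\|\bar\mu\|+5\varepsilon+r$. Therefore Hoffman's bound gives

$$
e_{i+1}\le\operatorname{dist}(\lambda,\mathcal M)\le c_1\|x^{i+1}-\bar x\|,
$$

with $c_1$ independent of $\rho$ and $i$. Together with (12), this proves the estimate with $c=(1+c_1)/\sqrt\gamma$, for $\bar\rho$ large enough.

Finally, $\|\mu^{i+1}-\mu^i\|\le4e_i$ and $e_0\le\|\mu^0-\bar\mu\|$. By induction, $\|\mu^i-\bar\mu\|\le9\|\mu^0-\bar\mu\|\le\varepsilon$ for all $i$. The increments are summable and $e_i\to0$, which proves the last assertion. $\square$

## 7. Concluding Remarks

Under WSOSC, the nonsmoothness that a Lipschitz penalty term needs for quadratic growth is measured by the least dimension of an affine certificate. A partially sharp augmented Lagrangian attains this minimum. For $d\ge2$, its exact worst case is (1).

The optimal subspace $W$ depends on the solution, and our proof does not give an efficient way to identify it from the iterates of a method. Non-Lipschitz penalties and nonpolyhedral constraint sets are not covered.

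## References

[1] Fernández D, Solodov MV. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. SIAM Journal on Optimization. 2012;22(2):384–407.

[2] Fernández D. Augmented Lagrangians quadratic growth and second-order sufficient optimality conditions. Optimization. 2022;71.

[3] Rockafellar RT, Wets RJB. Variational analysis. Springer; 1998.

[4] Arutyunov AV. Perturbations of extremal problems with constraints and necessary optimality conditions. Journal of Soviet Mathematics. 1991;54:1342–1400.

[5] Anitescu M. Degenerate nonlinear programming with a quadratic growth condition. SIAM Journal on Optimization. 2000;10(4):1116–1135.

[6] Romero JL, Fernández D, Torres GA. Enhancing sharp augmented Lagrangian methods with smoothing techniques for nonlinear programming. arXiv:2410.03050; 2024.

[7] Finsler P. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Commentarii Mathematici Helvetici. 1937;9:188–192.

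[8] Yuan Y. On a subproblem of trust region algorithms for constrained optimization. Mathematical Programming. 1990;47:53–63.

[9] Baccari A, Trad A. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. SIAM Journal on Optimization. 2005;15(2):394–408.

[10] Haeser G. An extension of Yuan's lemma and its applications in optimization. arXiv:1704.01109; 2017.

[11] Behling R, Haeser G, Ramos A, Viana DS. On a conjecture in second-order optimality conditions. arXiv:1706.07833; 2017.

[12] Ioffe AD. Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality. SIAM Journal on Control and Optimization. 1979;17(2):266–288.

[13] Burke JV. Second order necessary and sufficient conditions for convex composite NDO. Mathematical Programming. 1987;38:287–302.

[14] Sommese AJ, Wampler CW. The numerical solution of systems of polynomials arising in engineering and science. World Scientific; 2005.

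[15] Clarke FH. Optimization and nonsmooth analysis. Wiley; 1983.

[16] Hoffman AJ. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards. 1952;49:263–265.

[17] Mumford D. Algebraic geometry I: Complex projective varieties. Springer; 1976.

[18] Heintz J. Definability and fast quantifier elimination in algebraically closed fields. Theoretical Computer Science. 1983;24:239–277.

[19] Rockafellar RT. Convex analysis. Princeton University Press; 1970.
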